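# Complete masking of internal information in linear stochastic systems with slowly switching environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A changing environment can weaken the dependencies created by interactions, an effect known as destructive information interference. We determine how far this effect can go for two linear degrees of freedom with a fixed rest position, in the limit of slow switching. The masking can be complete. With a fixed antisymmetric coupling and a fixed temperature, a mobility matrix that reorients with a suitable continuous distribution makes the two variables exactly independent at equal times. Their internal mutual information is nonetheless positive, and it becomes arbitrarily large for strong coupling and anisotropy. Among confining linear forces, only antisymmetric couplings allow a switching mobility to do this. For every environment with $S$ states and average internal information $h$, we prove that the total mutual information is at least $C^{-1}[\tanh(h/2)]^{CS}$, with $C$ an absolute constant. A matching construction shows that reducing the total information to $\varepsilon\le1/2$ takes $1+\log(1/\varepsilon)/\log\coth(h/2)$ states, up to absolute constant factors.

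## I. Introduction

Genes in a cell and colloids in a trap are usually observed without access to the state of their surroundings. Their measured dependencies therefore combine interactions with the response to common fluctuations [1,2]. A shared environment can correlate variables that do not interact at all [3]. The opposite possibility, that it removes the dependence between variables that do interact, is equally relevant to inference.

Information theory provides a way to compare these effects. Nicoletti and Busiello found that the internal and environmental contributions to the mutual information can be separated for linear systems with a slowly switching diffusivity [4], whereas nonlinear forces produce an interference term [5]. Marchetti, Busiello and Nicoletti recently extended this analysis to non-diagonal noise [6]. For two particles under a non-conservative linear force, they showed numerically that switching between two mobility matrices can either increase or decrease the information.

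These works leave open how large the decrease can be. The general estimate in Eq. (8) of Ref. [5] limits the loss to the entropy of the environment, and says nothing once this entropy exceeds the internal information. The refinements based on pairwise divergences [6,7] depend on the individual environmental states. Identifiability of finite Gaussian mixtures [8] excludes exact cancellation with finitely many states, but gives no quantitative bound, and it fails for continuous mixtures of covariance matrices (see, e.g., [9]).

The closest quantitative work we know is that of Ma, Wu and Yang [10], who found the number of components needed to approximate one-dimensional Gaussian location mixtures. Their lower bounds use the moment matrices of a specified target distribution. In our problem any product distribution is an admissible target, and the variances are unrestricted.

Here, we first prove a lower bound on the total information that depends only on the internal information and the number of environmental states. We then turn to Brownian particles with switching mobility, construct an environment that masks their information exactly, and identify the confining forces for which this is possible. Finally, we discretize this environment and match the lower bound. All results concern the equal-time distribution of two linear degrees of freedom in the slow-jump limit.

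## II. Linear systems in a slowly switching environment

### A. Internal information and dynamic interference

Following Ref. [6], we consider two degrees of freedom (DOFs) $\mathbf x=(x_1,x_2)$ obeying

$$\tau\dot{\mathbf x}=-\hat A_{j(t)}\mathbf x+\sqrt{2\tau}\,\hat b_{j(t)}\boldsymbol\xi(t),\tag{1}$$

where $\boldsymbol\xi$ is a standard white noise. The environment $j(t)$ jumps among $S$ states with stationary probabilities $\pi_j>0$. Each $-\hat A_j$ is Hurwitz, and each $\hat B_j=\hat b_j\hat b_j^T$ is positive definite. In the slow-jump limit the stationary distribution is

$$P^{\rm st}=\sum_j\pi_j\,\mathcal N(0,\hat\Sigma_j),\qquad \hat A_j\hat\Sigma_j+\hat\Sigma_j\hat A_j^T=2\hat B_j,\qquad \hat\Sigma_j=\begin{pmatrix}a_j&c_j\\c_j&b_j\end{pmatrix}.\tag{2}$$

We take Eq. (2) as our starting point, replacing the sum by an integral for a continuum of states. Any positive-definite matrices $\hat\Sigma_j$ can occur.

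Let $I_{\rm tot}$ be the mutual information (MI) between $x_1$ and $x_2$ under $P^{\rm st}$, in nats. When the environment is frozen in state $j$, the correlation coefficient and the MI are

$$\rho_j=\frac{c_j}{\sqrt{a_jb_j}},\qquad I_j=-\tfrac12\log(1-\rho_j^2).$$

The internal information is $\langle I_{\rm int}\rangle=\sum_j\pi_jI_j$, and the dynamic interference is

$$\Xi_{\rm int,env}=I_{\rm tot}-\langle I_{\rm int}\rangle-I_{\rm env},\tag{3}$$

where $I_{\rm env}$ is the MI with all internal couplings removed. The bound of Ref. [5] reads

$$I_{\rm tot}\ge\langle I_{\rm int}\rangle-H_{\rm jumps}\ge\langle I_{\rm int}\rangle-\log S,\qquad H_{\rm jumps}=-\sum_j\pi_j\log\pi_j.\tag{4}$$

### B. Finite environments always leave a trace

Our first result gives a positive bound even where Eq. (4) is vacuous.

**Theorem 1.** *There is an absolute constant $C$ such that every mixture (2) with at most $S$ states satisfies*

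$$I_{\rm tot}\ \ge\ \frac1C\left[\tanh\frac{\langle I_{\rm int}\rangle}{2}\right]^{CS}.\tag{5}$$

No assumption is made on the weights, the variances, or the separation between states. We write

$$g(h)=\log\coth(h/2)$$

for the corresponding rate. It behaves as $\log(2/h)$ for small $h$ and as $2e^{-h}$ for large $h$.

The proof, given in Appendices A and B, uses only the ratio $x_2/x_1$. In each state this ratio has a Cauchy distribution, which we label by a point of the upper half-plane as in Ref. [11]. Uncorrelated states lie on the imaginary axis. We construct an observable whose mean is nonpositive on this axis, equals one on a chosen cluster of correlated states and its mirror image, and vanishes on all other states.

The size of this observable is controlled by choosing a good integration contour, a device from Turán's power-sum method [12]. For strong correlations, either the dependence is already visible or a substantial fraction of the states have effectively only $O(Se^{-h})$ neighbors, where $h=\langle I_{\rm int}\rangle$. This produces the exponent in Eq. (5).

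## III. Brownian particles with switching mobility

We now fix the force $\mathbf F=-\hat K\mathbf x$ and the temperature $k_BT=1$. The environment changes only the symmetric positive-definite mobility $\hat\mu$, so that

$$\hat\mu\hat K\hat\Sigma+\hat\Sigma\hat K^T\hat\mu=2\hat\mu\tag{6}$$

in every state. We call the force *confining* if the symmetric part of $\hat K$ is positive definite. Every state is then stable.

Removing the off-diagonal entries of $\hat K$ and $\hat\mu$ gives the same diagonal covariance in all states. Hence $I_{\rm env}=0$, and the smallest conceivable interference is $-\langle I_{\rm int}\rangle$. We speak of *complete masking* when $I_{\rm tot}=0$ and $\langle I_{\rm int}\rangle>0$.

### A. Antisymmetric couplings allow complete masking

For $q>0$ and $0<\chi<1$, take

$$\hat K=\begin{pmatrix}1&q\\-q&1\end{pmatrix},\qquad \hat\mu(\alpha)=\hat 1+\chi\hat R(\alpha+\alpha_q),\qquad \hat R(\alpha)=\begin{pmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix},\tag{7}$$

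with $\alpha_q=\arctan(1/q)$. The mobility always has eigenvalues $1\pm\chi$, and only its orientation changes. For instance, $x_1$ and $x_2$ may be the coordinates of an elongated colloid that is slowly reoriented in a trap with a rotational force. Set

$$\delta=\frac{\chi q}{\sqrt{1+q^2}},\qquad \gamma=\frac{\delta}{\sqrt{1-\delta^2}},\qquad I_\gamma=\tfrac12\log(1+\gamma^2).$$

As $\chi$ ranges over $(0,1)$, $\gamma$ ranges over $(0,q)$.

**Theorem 2.** *In the system (7), let $\alpha\in[0,2\pi)$ have density proportional to $|\sin\alpha|^{-1/2}$. Then $x_1$ and $x_2$ are independent under $P^{\rm st}$, and*

$$-\Xi_{\rm int,env}=\langle I_{\rm int}\rangle\ \ge\ \max\left\{\frac{I_\gamma}{3},\ I_\gamma-\frac\pi2\right\}.\tag{8}$$

The independence is an instance of the classical beta–gamma identity [13]. We give a direct derivation in Appendix C.

For this force, the supremum of the frozen MI over all mobilities is $\frac12\log(1+q^2)$. As $\chi\to1$, the completely masked information comes within $\pi/2$ nats of this supremum, however large it is.

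The off-diagonal mobility in Eq. (7) takes both signs. Appendix C also gives a variant with small internal information that uses only the two-sphere Rotne–Prager–Yamakawa (RPY) matrices of Ref. [6], with both the radii and the distance switching.

### B. A symmetric coupling prevents complete masking

The antisymmetry in Eq. (7) is necessary, whatever the number of states.

**Theorem 3.** *Let the force be confining, let $k_0$ be the smallest eigenvalue of the symmetric part of $\hat K$, and set $\Lambda=2/k_0$. For every distribution of mobilities, in the slow-jump limit,*

$$I_{\rm tot}\ \ge\ \left[\frac{(K_{12}+K_{21})\,\langle I_{\rm int}\rangle}{4\Lambda\,(1+\Lambda\operatorname{Tr}\hat K)\det\hat K}\right]^2.\tag{9}$$

*Complete masking by a switching mobility is possible if and only if $K_{21}=-K_{12}\neq0$.*

In terms of the non-reciprocity parameter $\beta=K_{21}/K_{12}$ of Ref. [6], complete masking occurs only at $\beta=-1$. For other confining forces, a single polynomial observable of degree four detects the dependence (Appendix C).

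### C. Masking with finitely many states

We return to the system (7) and keep finitely many orientations, selected by local moment matching [10,14]. Appendix D shows that, for every even $k\ge2$, this can be done without changing $\langle I_{\rm int}\rangle$ and with

$$S\le k\,\lceil32\pi\gamma\rceil,\qquad I_{\rm tot}\le34\left[\min\left(\tfrac14,\,8\pi\gamma\right)\right]^{k}.\tag{10}$$

Let $S^\star(h,\varepsilon)$ be the least number of states of any mixture (2) with $\langle I_{\rm int}\rangle\ge h$ and $I_{\rm tot}\le\varepsilon$.

**Theorem 4.** *For all $h>0$ and $0<\varepsilon\le1/2$,*

$$S^\star(h,\varepsilon)\ \asymp\ 1+\frac{\log(1/\varepsilon)}{\log\coth(h/2)},\tag{11}$$

*where $\asymp$ means that the ratio of the two sides lies between positive absolute constants. The upper bound is achieved by the system (7), with $q$ and $\chi$ depending only on $h$.*

Theorem 1 is therefore optimal up to the value of $C$. Moreover, switching all drift and noise matrices freely saves at most a constant factor in the number of states, compared with reorienting the mobility.

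When $S/\log(1/\varepsilon)$ exceeds a suitable absolute constant, Eq. (11) can be inverted. The largest internal information compatible with $S$ states and $I_{\rm tot}\le\varepsilon$ is then

$$\log S-\log\log(1/\varepsilon)+O(1).\tag{12}$$

The first term is the one allowed by Eq. (4). The second is the cost of making the masking accurate.

## IV. Discussion

We have found the limits of destructive interference for two linear DOFs in a slow environment. A switching mobility can remove an arbitrarily large internal information exactly. No positive lower bound on $I_{\rm tot}$ can therefore depend on $\langle I_{\rm int}\rangle$ alone, in contrast with the case of switching temperatures [4,6]. Such a bound is restored by limiting the number of states, or by a symmetric coupling in a fixed confining force.

For inference, the finite-state guarantee is necessarily weak. By Pinsker's inequality [15], distinguishing $P^{\rm st}$ from the product of its marginals requires at least of order $1/I_{\rm tot}$ independent snapshots. At fixed internal information, Eq. (10) makes this number exponential in $S$. Time-resolved measurements within one environmental state are not subject to this restriction.

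Several questions remain open. We have not optimized the constant in Theorem 1, and our proof gives a very large value. We do not know the exact decay rate in $S$, or whether $\log S$ can be replaced by $H_{\rm jumps}$ in the upper bound of Eq. (12). Our arguments also do not cover finite switching rates, at which finitely many states can generate a continuous mixture of covariances.

## Appendix A: The ratio of the two degrees of freedom

In Appendices A and B we write $\varepsilon=I_{\rm tot}$ and $z_+=\max(z,0)$. The symbols $\Pr$ and $\langle\cdot\rangle$ refer to the weights $\pi_j$.

Split each state into two states of half the weight, with off-diagonal entries $\pm c_j$. This preserves both marginals and $\langle I_{\rm int}\rangle$. By convexity of the Kullback–Leibler divergence, it does not increase $I_{\rm tot}$. It thus suffices to treat a mirror-symmetric mixture with $n=2S$ states.

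In state $j$, the ratio $t=x_2/x_1$ has the Cauchy density $\mathcal P_{\zeta_j}$, where

$$\mathcal P_\zeta(t)=\frac1\pi\frac{\operatorname{Im}\zeta}{|t-\zeta|^2},\qquad \zeta_j=\frac{c_j+i\sqrt{\det\hat\Sigma_j}}{a_j},\qquad \frac{\zeta_j}{|\zeta_j|}=\rho_j+ie^{-I_j}.\tag{A1}$$

Let $u=\sum_j\pi_j\mathcal P_{\zeta_j}$, and let $v$ be the density of $t$ under the product of the marginals. Both functions are even. The product of the marginals is a mixture of diagonal Gaussians, so $v$ is a mixture of densities $\mathcal P_{iy}$ with $y>0$. This fact, data processing and Pinsker's inequality give

$$v(t)\le\frac1{2\pi|t|},\qquad D_{\rm KL}(u\|v)\le\varepsilon,\qquad \Delta:=\int|u-v|\,dt\le\sqrt{2\varepsilon}.\tag{A2}$$

We first control rare states with very large information.

**Lemma 1.** *For every real $M$, we have $\langle(I_j-M)_+\rangle\le\varepsilon+2ne^{-M}$.*

*Proof.* Write $\log_+z=(\log z)_+$. The function $u\log(u/v)-u+v$ is nonnegative and at least $u\log[u/(ev)]$. Therefore

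$$\varepsilon\ge\int u\log_+\frac{u}{ev}\,dt\ge\sum_j\pi_j\int\mathcal P_{\zeta_j}\log_+\frac{2\pi|t|\,\pi_j\mathcal P_{\zeta_j}}{e}\,dt.$$

The Cauchy density satisfies $\int\mathcal P_\zeta\log\mathcal P_\zeta=-\log(4\pi\operatorname{Im}\zeta)$ and $\int\mathcal P_\zeta\log|t|=\log|\zeta|$. Jensen's inequality for the positive part then gives

$$\varepsilon\ge\sum_j\pi_j\left(I_j-\log\frac{2e}{\pi_j}\right)_+.$$

Since $\log_+z\le z/e$, we also have $\pi_j\left(\log(2e/\pi_j)-M\right)_+\le2e^{-M}$. Summing over $j$ and adding the two estimates proves the claim. ∎

For a point $w$ with $y=\operatorname{Im}w>0$, define the effective number of nearby states and the local error by

$$N(w)=\sum_j\kappa(\zeta_j,w),\qquad \kappa(z,w)=\frac{4\operatorname{Im}z\operatorname{Im}w}{|z-\bar w|^2}\le1,$$

$$E(w)=\int\frac{y^2}{|t-w|^2}\,|u-v|\,dt\le\Delta.$$

**Lemma 2.** *If $0<\lambda\le1/4$ and $2\lambda y\le\operatorname{Re}w$, then*

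$$\Pr\big[\,|\zeta_j-w|<\lambda y\,\big]\le2\lambda^{-140N(w)}E(w).\tag{A3}$$

*Proof.* Consider the Blaschke product $\mathcal B(z)=\prod_j(z-\zeta_j)/(z-\bar\zeta_j)$, which has modulus one on the real line.

*Choice of a contour.* Put $d_j=|\zeta_j-w|$, $y_j=\operatorname{Im}\zeta_j$ and $\kappa_j=\kappa(\zeta_j,w)$. On a circle $|z-w|=r$ with $\lambda y\le r\le2\lambda y$, we have $\operatorname{Im}z\le3y/2$. Using $|z-\bar\zeta_j|^2=|z-\zeta_j|^2+4y_j\operatorname{Im}z$, we obtain

$$-\log|\mathcal B(z)|\le\sum_j\phi_j(r),\qquad \phi_j(r)=\frac12\log\left[1+\frac{6yy_j}{(r-d_j)^2}\right].$$

If $d_j\ge3y/4$, then $|r-d_j|\ge d_j/3$ and $|\zeta_j-\bar w|\le11d_j/3$. Thus $\phi_j\le27yy_j/d_j^2\le91\kappa_j$.

If $d_j<3y/4$, then $y/4<y_j<7y/4$, so that $\kappa_j\ge1/8$ and $\phi_j\le\log(4y/|r-d_j|)$. The average of this logarithm over $r\in[\lambda y,2\lambda y]$ is at most $\log(8e/\lambda)$.

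In both cases the average of $\phi_j$ is at most $70\kappa_j\log(1/\lambda)$. Hence, for some $r$ in this interval, $|\mathcal B|\ge\lambda^{70N(w)}$ on the boundary of the disk $U=\{|z-w|<r\}$.

*Construction of the observable.* Let $Q$ be the sum of the principal parts of $1/\mathcal B$ at its poles in $U$, and set $G=\mathcal BQ$. This rational function is bounded and holomorphic on the closed upper half-plane. It equals one at every $\zeta_j\in U$ and zero at every other $\zeta_j$. For real $t$, Cauchy's formula and $r\le y/2\le|t-w|/2$ give

$$|G(t)|=\left|\frac1{2\pi i}\oint_{\partial U}\frac{dz}{\mathcal B(z)(t-z)}\right|\le\lambda^{-70N(w)}\frac{y}{|t-w|}.\tag{A4}$$

Now define the bounded holomorphic function

$$F(z)=\left[G(z)-\overline{G(-\bar z)}\right]^2.$$

On the imaginary axis, $F=-4(\operatorname{Im}G)^2\le0$. The disk $U$ lies in the right half-plane, and the weighted points $\zeta_j$ are symmetric under $z\mapsto-\bar z$. Hence $F(\zeta_j)=1$ if $\zeta_j$ lies in $U$ or in its mirror image, and $F(\zeta_j)=0$ otherwise.

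Poisson's formula $\int F\mathcal P_\zeta\,dt=F(\zeta)$ now gives $\int Fu\,dt=2\Pr[\zeta_j\in U]$ and $\int Fv\,dt\le0$. Since $u-v$ is even,

$$2\Pr[\zeta_j\in U]\le\int|F||u-v|\,dt\le4\int|G|^2|u-v|\,dt.$$

Together with Eq. (A4), this proves Eq. (A3). ∎

## Appendix B: Lower bound on the total information

We prove Theorem 1. Let $h=\langle I_{\rm int}\rangle$. The case $h=0$ is trivial.

### 1. Weak internal information

Suppose that $0<h\le3$. We claim that

$$\varepsilon\ge(h/64)^{144n}.\tag{B1}$$

We may assume $\varepsilon\le h/8$. Lemma 1 with $M=\log(16n/h)$ gives $\langle(I_j-M)_+\rangle\le h/4$. It follows that

$$\frac{3h}4\le\langle\min(I_j,M)\rangle\le\frac h2+M\Pr[I_j\ge h/2].$$

Some state therefore has $I_j\ge h/2$ and $\pi_j\ge h/(4Mn)\ge h^2/(64n^2)$. Its correlation satisfies $\rho_j^2\ge1-e^{-h}\ge h/4$, and by symmetry we can take $\rho_j>0$.

Apply Lemma 2 with $w=\zeta_j$ and $\lambda=\rho_j/4$. Since $N(w)\le n$,

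$$\sqrt{2\varepsilon}\ge\Delta\ge\frac{h^2}{128n^2}\left(\frac h{64}\right)^{70n}.$$

Squaring and using $(64/h)^{n-1}\ge n$ gives Eq. (B1). On $(0,3]$ we have $\log(64/h)\asymp g(h)$, so Eq. (5) follows in this range.

### 2. Strong internal information

Suppose that $h\ge3$, and set $L=ne^{-h}$. Since $g(h)\ge2e^{-h}$, we have $L\le Sg(h)$. It suffices to prove

$$\varepsilon\ge C^{-1}e^{-CL}.\tag{B2}$$

*Selecting a level of information.* Let $T=\lceil L\rceil+5$. We may assume $(T+1)\varepsilon\le1/4$, since otherwise Eq. (B2) holds. When $I_j\ge h+T$, we have $I_j-h+1\le(T+1)(I_j-h-T+1)$. Lemma 1 therefore gives

$$\big\langle(I_j-h+1)\,\mathbf 1_{I_j\ge h+T}\big\rangle\le(T+1)\left(\varepsilon+2Le^{1-T}\right)\le\frac14+2e^{-4}L(L+6)e^{-L}<\frac12.$$

Since $\langle I_j-h+1\rangle=1$, the range $h-1\le I_j<h+T$ contributes at least $1/2$ to this average. Divide it into bins of width $1/10$, and let $f_k$ be the weight of the bin starting at $h-1+k/10$. Then

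$$\sum_k\frac{k+1}{10}f_k\ge\frac12,\qquad\text{whereas}\qquad\sum_{k\ge0}\frac{k+1}{10}e^{-k/10}<11.1.$$

Some bin thus has weight $f=f_k\ge e^{-k/10}/23$. Define the acute angle $\vartheta$ by $\sin\vartheta=e^{-(h-1+k/10)}$. Then $\vartheta<0.136$ and $\vartheta\le1.01\sin\vartheta$, so that

$$f\ge\frac{e^{-L-7}}{23},\qquad \frac{n\vartheta}{f}\le64L,\qquad n\vartheta^2\le9L.\tag{B3}$$

*Dividing the level into cells.* The states of this bin with $\rho_j>0$ have total weight $f/2$. Group them according to the integer $\nu=\lfloor10\log|\zeta_j|/\vartheta\rfloor$. Let $m_\nu$ be the weight of cell $\nu$, and put

$$w_\nu=e^{\nu\vartheta/10+i\vartheta},\qquad y_\nu=\operatorname{Im}w_\nu,\qquad N_\nu=N(w_\nu),\qquad E_\nu=E(w_\nu).$$

All sums over $\nu$ run over the occupied cells, of which there are at most $n$.

By Eq. (A1), a state in cell $\nu$ has argument $\psi_j$ with $e^{-1/10}\sin\vartheta<\sin\psi_j\le\sin\vartheta$. Hence $0\le\vartheta-\psi_j\le\frac1{10}\sin\vartheta$, and

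$$|\zeta_j-w_\nu|\le|w_\nu|\left(e^{\vartheta/10}-1+\vartheta-\psi_j\right)<y_\nu/4.$$

Lemma 2 with $\lambda=1/4$ then gives

$$m_\nu\le2\cdot4^{140N_\nu}E_\nu.\tag{B4}$$

We also need a bound that does not involve $N_\nu$. Each Cauchy density of the cell gives mass at least $\frac2\pi\arctan\frac35>\frac13$ to the interval $|t-\operatorname{Re}w_\nu|\le y_\nu$. By Eq. (A2), the mass of $v$ on this interval is at most $\tan\vartheta/[\pi(1-\tan\vartheta)]\le\vartheta/2$. The kernel defining $E_\nu$ is at least $1/2$ there. Thus $m_\nu/3\le\vartheta/2+2E_\nu$, and

$$m_\nu\le2\vartheta+6E_\nu.\tag{B5}$$

*Summing over cells.* We use two elementary facts. First, the sum of a nonnegative unimodal function over a lattice of spacing $\sigma$ is at most its maximum plus $\sigma^{-1}$ times its integral. Second, for $0<\varphi<\pi$,

$$\int_{\mathbb R}\frac{ds}{\cosh s-\cos\varphi}=\frac{2(\pi-\varphi)}{\sin\varphi}\le\frac{2\pi}{\sin\varphi}.$$

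If $z$ has argument $\psi\in(0,\pi/2]$ and $s=\log|w_\nu/z|$, then

$$\kappa(z,w_\nu)=\frac{2\sin\psi\sin\vartheta}{\cosh s-\cos(\psi+\vartheta)}.$$

Since $\sin(\psi+\vartheta)\ge\sin\psi\cos\vartheta$, the sum over $\nu$ is at most $1+40\pi\tan\vartheta/\vartheta\le130$. Reflecting $z$ into the left half-plane only decreases each term. Therefore

$$\sum_\nu N_\nu\le130\,n.\tag{B6}$$

For real $t$, the kernel $y_\nu^2/|t-w_\nu|^2$ is at most $4\vartheta^2$ when $|t|\le|w_\nu|/2$. Otherwise it is at most $\sin^2\vartheta/(\cosh s-\cos\vartheta)$, with $s=\log|w_\nu/t|$. Its sum over $\nu$ is thus at most $4n\vartheta^2+2+20\pi$, and

$$\sum_\nu E_\nu\le(36L+65)\,\Delta.\tag{B7}$$

*Conclusion.* Set $N_*=1040\,n\vartheta/f$. By Eq. (B6), at most $f/(8\vartheta)$ cells have $N_\nu>N_*$. We apply Eq. (B5) to these cells and Eq. (B4) to the others. With Eq. (B7), this gives

$$\frac f2=\sum_\nu m_\nu\le\frac f4+6\cdot4^{140N_*}(36L+65)\,\Delta.$$

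By Eq. (B3), $N_*$ is at most an absolute constant times $L$, and $f\ge e^{-L-7}/23$. Since $\varepsilon\ge\Delta^2/2$, Eq. (B2) follows. This completes the proof of Theorem 1. ∎

## Appendix C: Derivations for the switching mobility

### 1. Proof of Theorem 2

Let $\hat J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, so that $\hat K=\hat1+q\hat J$. Up to a scalar factor, which cancels in Eq. (6), every mobility has the form $\hat\mu=\hat1+\hat M$ with $\hat M$ symmetric and traceless. The matrix

$$\hat\Sigma=\hat1+\frac{q}{1+q^2}(q\hat1+\hat J)\hat M\tag{C1}$$

is symmetric and satisfies $\hat K\hat\Sigma=\hat1+q\hat J\hat\mu$. Since $\hat\mu\hat J\hat\mu$ is antisymmetric, it solves Eq. (6).

For the mobility (7), the identity $\hat J\hat R(\alpha)=\hat R(\alpha-\pi/2)$ gives the covariance and the frozen MI

$$\hat\Sigma(\alpha)=\hat1+\delta\hat R(\alpha),\qquad I(\alpha)=\tfrac12\log(1+\gamma^2\sin^2\alpha).\tag{C2}$$

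Every anisotropic mobility is proportional to one of the form (7), so the supremum of the frozen MI is $\frac12\log(1+q^2)$.

Let $\mathbf e=(\cos\frac\alpha2,\sin\frac\alpha2)^T$. Then $\hat\Sigma(\alpha)=(1-\delta)\hat1+2\delta\,\mathbf e\mathbf e^T$, and $P^{\rm st}$ is the law of

$$\mathbf x=\sqrt{1-\delta}\,(z_1,z_2)^T+\sqrt{2\delta}\,\mathbf y,\qquad \mathbf y=z_0\,\mathbf e.\tag{C3}$$

Here $z_0,z_1,z_2$ are standard Gaussians, independent of each other and of $\alpha$.

The radius $r$ and the polar angle $\varphi$ of $\mathbf y$ are independent, with densities proportional to $e^{-r^2/2}$ and $|\sin\varphi\cos\varphi|^{-1/2}$. The planar density of $\mathbf y$ is therefore proportional to

$$\frac{e^{-r^2/2}}{r\,|\sin\varphi\cos\varphi|^{1/2}}=\frac{e^{-y_1^2/2}}{|y_1|^{1/2}}\cdot\frac{e^{-y_2^2/2}}{|y_2|^{1/2}}.$$

Thus $y_1$ and $y_2$ are independent, and so are $x_1$ and $x_2$.

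The variable $s=\sin^2\alpha$ has the $\mathrm{Beta}(\frac14,\frac12)$ distribution. Hence $\langle s\rangle=1/3$ and $\langle\log s\rangle=\Psi(\frac14)-\Psi(\frac34)=-\pi$, where $\Psi$ is the digamma function. Averaging the inequalities $I(\alpha)\ge sI_\gamma$ and $I(\alpha)\ge I_\gamma+\frac12\log s$ gives Eq. (8). ∎

*The two-sphere variant.* In complex notation, Eq. (C1) reads

$$\Sigma_{11}-1+i\Sigma_{12}=\frac{q}{q+i}\,(M_{11}+iM_{12}).$$

Choose $M_{11}+iM_{12}=(1+i/q)(\delta_0+\delta e^{i\alpha})$, with the same distribution of $\alpha$. This adds $\operatorname{diag}(\delta_0,-\delta_0)$ to $\hat\Sigma(\alpha)$. Only the coefficients of $z_1$ and $z_2$ in Eq. (C3) change, so the masking remains complete.

For small $\delta_0>0$ and sufficiently smaller $\delta>0$, all these mobilities are close to $\hat1$ and have a positive off-diagonal entry. Any such matrix is a two-sphere RPY mobility. Its diagonal fixes the radii. Its off-diagonal entry is reached by adjusting the distance, since the RPY coupling varies continuously from about $5/8$ at contact to zero at infinite separation [6].

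### 2. Proof of Theorem 3

Equation (6) says that $\hat\mu\hat K\hat\Sigma-\hat\mu$ is antisymmetric. Hence $\hat K\hat\Sigma=\hat1+\omega\hat\mu^{-1}\hat J$ for some real $\omega$, and in every state

$$\operatorname{Tr}(\hat K\hat\Sigma)=K_{11}a+K_{22}b+(K_{12}+K_{21})c=2,\qquad \det\hat K\det\hat\Sigma=1+\frac{\omega^2}{\det\hat\mu}\ge1.\tag{C4}$$

The first relation implies $a,b\le\Lambda$. The second bounds the frozen MI, $\frac12\log(1+c^2/\det\hat\Sigma)$, by $\frac12c^2\det\hat K$. Thus $\langle c^2\rangle\ge2\langle I_{\rm int}\rangle/\det\hat K$.

Consider the observable

$$V=x_1x_2\left(K_{11}x_1^2+K_{22}x_2^2-6\right).$$

By Wick's theorem and Eq. (C4), its mean in a given state is

$$3c\,(K_{11}a+K_{22}b-2)=-3(K_{12}+K_{21})c^2.$$

Its mean under the product of the marginals is zero, because both marginals are even.

Both distributions are mixtures of centered Gaussians with variances at most $\Lambda$. By Hölder's inequality, the root mean square of $V$ under either is at most

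$$\sqrt{105}\,\Lambda^2\operatorname{Tr}\hat K+6\sqrt3\,\Lambda\le V_0:=11\Lambda(1+\Lambda\operatorname{Tr}\hat K).$$

For two densities $P$ and $P'$ we have $\int(\sqrt P-\sqrt{P'})^2\le D_{\rm KL}(P\|P')$. Factorizing $P-P'$ and applying the Cauchy–Schwarz inequality gives

$$3|K_{12}+K_{21}|\,\langle c^2\rangle\le2V_0\sqrt{I_{\rm tot}},$$

which proves Eq. (9).

Complete masking therefore requires $K_{21}=-K_{12}$. If both entries vanish, then $\hat\Sigma=\hat K^{-1}$ is diagonal and there is no internal information. Otherwise, rescale each coordinate by the square root of the corresponding diagonal entry of $\hat K$, and reflect $x_1$ if necessary. These operations preserve all MIs and the class of mobilities. They bring the force to the form (7) with $q=|K_{12}|/\sqrt{K_{11}K_{22}}$, so Theorem 2 applies. ∎

## Appendix D: Discretization of the masking environment

### 1. Proof of Eq. (10)

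Write $k=2d+2$, and divide the range of $\alpha$ into $\ell=\lceil32\pi\gamma\rceil$ equal arcs. On each arc, consider the $2d+1$ continuous functions $I(\alpha)$, $\cos m\alpha$ and $\sin m\alpha$, with $1\le m\le d$. By Carathéodory's convex-hull theorem, their conditional means are reproduced by a probability measure on at most $k$ points of the closed arc.

We make this replacement on every arc and keep the total weight of each arc. The new environment has at most $k\ell$ states and the same internal information. Let $\tilde P$ be its stationary distribution, and let $P$ be the product distribution of Theorem 2.

The MI is the smallest divergence from a product distribution, so $I_{\rm tot}\le D_{\rm KL}(\tilde P\|P)$. Joint convexity and the chi-square bound on the divergence give

$$I_{\rm tot}\le\max_{\rm arcs}\int\frac{(\tilde P_{\rm arc}-P_{\rm arc})^2}{P_{\rm arc}}\,d\mathbf x,\tag{D1}$$

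where the subscript denotes conditioning on an arc.

Fix an arc with midpoint $\alpha_0$, and change variables linearly so that $\hat\Sigma(\alpha_0)$ becomes $\hat1$. The integral in Eq. (D1) is unchanged. The covariances become $\hat1+\hat D(\alpha)$, where $\hat D$ is affine in $(\cos\alpha,\sin\alpha)$. By Eq. (C2), their eigenvalues are $e^{\pm s}$ with

$$\cosh s=1+\gamma^2[1-\cos(\alpha-\alpha_0)].$$

Thus $|s|\le\pi\gamma/\ell\le1/32$. It follows that $\|\hat D\|\le\theta/4$, where

$$\theta=8\pi\gamma/\ell\le\min\left(\tfrac14,8\pi\gamma\right).$$

For complex $z$ with $|z|\le1/\theta$, let $p_{z,\alpha}$ be the analytic continuation of the Gaussian density with covariance $\hat1+z\hat D(\alpha)$. The eigenvalues of this matrix lie within $1/4$ of one, so their reciprocals have real part at least $4/5$. Diagonalizing $\hat D(\alpha)$ gives

$$|p_{z,\alpha}(\mathbf x)|\le\frac{2}{3\pi}e^{-2|\mathbf x|^2/5},\qquad P_{\rm arc}(\mathbf x)\ge\frac{2}{5\pi}e^{-2|\mathbf x|^2/3}.$$

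The coefficient of $z^m$ in $p_{z,\alpha}(\mathbf x)$ is a trigonometric polynomial in $\alpha$ of degree at most $m$. The difference between its averages under the two measures therefore vanishes for $m\le d$. Schwarz's lemma, evaluated at $z=1$, yields

$$|\tilde P_{\rm arc}-P_{\rm arc}|\le\theta^{d+1}\frac{4}{3\pi}e^{-2|\mathbf x|^2/5}.$$

Substituting in Eq. (D1), we find

$$I_{\rm tot}\le\theta^k\,\frac{40}{9\pi}\int e^{-2|\mathbf x|^2/15}\,d\mathbf x=\frac{100}{3}\,\theta^k,$$

which proves Eq. (10). ∎

### 2. Proof of Theorem 4

*Upper bound.* Choose $\gamma$ such that $I_\gamma=\min(3h,\,h+\pi/2)$. Take $q=2\gamma$ and the corresponding $\chi$. By Eq. (8), the internal information is at least $h$.

Put $\theta_0=\min(\frac14,8\pi\gamma)$. Since $\log(34/\varepsilon)\le7\log(1/\varepsilon)$, Eq. (10) gives

$$S^\star\le\lceil32\pi\gamma\rceil\left[2+\frac{7\log(1/\varepsilon)}{\log(1/\theta_0)}\right].$$

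For $h\ge1$, we have $\gamma\le e^{h+\pi/2}$ and $g(h)\le3e^{-h}$. The right-hand side is then at most a constant times $\log(1/\varepsilon)/g(h)$.

For $h\le1$, we have $\gamma^2\le e^{6h}-1\le e^6h$. The first factor is then bounded, and $\log(1/\theta_0)$ is at least a positive constant times $g(h)$. In both cases the upper bound in Eq. (11) follows.

*Lower bound.* Let $C\ge2$ be a constant for which Theorem 1 holds. If $\varepsilon\le C^{-2}$, that theorem gives

$$CS^\star g(h)\ge\tfrac12\log(1/\varepsilon).$$

If $C^{-2}<\varepsilon\le1/2$, then $\log(1/\varepsilon)<2\log C$, and Eq. (4) gives $S^\star\ge e^{h-1/2}\ge1/g(h)$. Together with $S^\star\ge1$, these estimates prove Eq. (11). ∎
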